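\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\Poi}{\mathsf{Poi}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\emp}{\mathsf{emp}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\Mrev}{\mathcal{M}_{2,\mathrm{rev}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}

\title{A Short Proof of the Sample Complexity of\\ Entropy Rate Estimation for Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Han, Jiao, Lee, Weissman, Wu and Yu proved that, over a wide range of relaxation times, $n$ steps of a stationary reversible Markov chain on $S$ states determine its entropy rate with optimal error $\Theta(\frac{S^2}{n\ln S})$. We give a short, elementary proof that uses no result on entropy estimation or best polynomial approximation.
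\begin{itemize}
\item The upper bound uses a closed-form estimator, and mixing enters through the variance of a single time average. Consistency for $n\gg\frac{S^2}{\ln S}$ follows for relaxation times up to $\frac{S^2}{\ln^3S}$, compared with $\frac{S}{\ln^3S}$ in the original.
\item The lower bound uses explicit priors on chains that share one stationary distribution. The laws of the sample path are compared directly, with no auxiliary sampling model.
\end{itemize}
\end{abstract}

\section{Introduction}

Let $X_0,X_1,\ldots$ be a stationary process over an alphabet with $S$ letters. Its \emph{entropy rate} is
\[
\bar H=\lim_{n\to\infty}\frac1nH(X_1,\ldots,X_n),
\]
where $H(P)=\sum_jp_j\ln\frac1{p_j}$ is the Shannon entropy. This number governs how well the process can be compressed or predicted. We ask how long a sample path is needed to estimate it when $S$ is large.

For independent data, Paninski \cite{Pan04} showed that $o(S)$ samples suffice, and Valiant and Valiant \cite{VV11} located the threshold at $S/\ln S$. Wu and Yang \cite{WY16} and Jiao, Venkat, Han and Weissman \cite{JVHW15} found the minimax rate by means of best polynomial approximation. For Markov chains, Kamath and Verd\'u \cite{KV16} analyzed the plug-in estimator and showed that some mixing assumption is unavoidable. Han, Jiao, Lee, Weissman, Wu and Yu \cite{HJLWWY} then proved that the threshold for reversible chains is $S^2/\ln S$.

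Theirs is the only proof of this theorem that we know of. Its upper bound imports tail bounds for the polynomial approximation estimators, and localizes the number of visits to every state with a Bernstein inequality for Markov chains. Its lower bound passes from the chain to a multinomial model and then to a Poisson model. It imports priors and a bound on Poisson mixtures from \cite{WY16}, and it has to track a random stationary distribution throughout. The proof given here needs none of these steps. It has four ingredients.
\begin{itemize}
\item We weight the error at each state by its \emph{empirical} frequency. The visit counts then need no control beyond the fact that they sum to $n$.
\item We gain the factor $\ln S$ by truncating a series whose $l$th term has expectation at most $\frac1{(l+1)(l+2)}$ in absolute value. There is no sample splitting and no distinction between small and large probabilities.
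\item We write down the moment-matched priors using the Fej\'er kernel. Their properties are read off from Fourier coefficients.
\item We let the hard chains depend affinely on their parameters, with a fixed stationary distribution. The probability of a path is then a polynomial in each parameter. Its low-order terms cancel between the priors, and one operator norm bound controls the rest.
\end{itemize}

Several ideas are borrowed. From \cite{HJLWWY} we keep the state-by-state form of the estimator, the use of Billingsley's representation \cite{Bil61} with a union bound over sample sizes, and the shape of the hard instance: one heavy state attached to a random symmetric block, with a mean of rank one. Controlling a linear estimator through its bias and its increments goes back to \cite{AK01,Pan03}. Our estimator corrects the digamma estimator of Grassberger \cite{Gra03}, who computed its bias and halved the worst case with an alternating correction. Our correction is close in spirit to the unseen-species estimators of Orlitsky, Suresh and Wu \cite{OSW16}, whose analysis also involves Laguerre polynomials. Moment matching for entropy, and the reweighting by $1/V$ in the proof of Lemma~\ref{lem.prior}, are from \cite{WY16}. Bounding approximation errors from below through Fourier coefficients of one sign is classical (see, e.g., \cite{NR76}). Different explicit priors, for R\'enyi entropy, were recently given by Wang \cite{Wan26}. Replacing one variable at a time is Lindeberg's method.

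Section~\ref{sec.prelim} defines the estimators and Section~\ref{sec.main} states the results. Section~\ref{sec.proof} derives them from a few lemmas. Appendix~\ref{app.aux} states the two textbook facts that we quote, and Appendix~\ref{app.main} proves all the other lemmas.

\section{Preliminaries}\label{sec.prelim}

We observe a path $X_0,\ldots,X_n$ of a stationary Markov chain on $S\ge2$ states, with transition matrix $T$ and stationary distribution $\pi$. With $T_i$ the $i$th row of $T$, the entropy rate is $\bar H=\sum_i\pi_iH(T_i)$.

The chain is \emph{reversible} if $\pi_iT_{ij}$ is symmetric in $i,j$. Then $T$, restricted to the support of $\pi$, is self-adjoint for $\langle f,f'\rangle_\pi=\sum_i\pi_if_if'_i$, with eigenvalues $1=\lambda_1\ge\lambda_2\ge\cdots\ge-1$. The \emph{spectral gap} is $\gamma(T)=1-\lambda_2$, the \emph{absolute spectral gap} is $\gamma^*(T)=1-\max_{j\ge2}|\lambda_j|\le\gamma(T)$, and the \emph{relaxation time} is $1/\gamma^*(T)$. As in \cite{HJLWWY}, $\Mrev(S,\gamma^*)$ denotes the class of reversible chains on $S$ states with $\gamma^*(T)\ge\gamma^*$. All limits are taken as $S\to\infty$, and the other parameters may depend on $S$.

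Let $n_i$ count the times $0\le t<n$ with $X_t=i$, and let $\mathbf X^{(i)}$ list the corresponding successors $X_{t+1}$. An entropy estimator $\hat H$ for i.i.d.\ data yields the \emph{conditional estimator}
\begin{equation}\label{eq.cond}
\bar H_{\mathsf{cond}}=\sum_{i:\,n_i>0}\frac{n_i}{n}\,\hat H(\mathbf X^{(i)}).
\end{equation}
For a sample of size $m$ in which letter $j$ appears $N_j$ times, we use estimators of the form
\[
\hat H_g=\ln m-\frac1m\sum_{j=1}^Sg(N_j).
\]
Two choices of $g$ are inserted in \eqref{eq.cond}.
\begin{enumerate}
\item The \emph{empirical entropy rate} $\bar H_\emp$ uses $g_\emp(r)=r\ln r$, with $0\ln0=0$.
\item The estimator $\bar H_\opt$ uses
\begin{equation}\label{eq.g}
g_\opt(r)=r(h_r-\kappa)-1+(-1)^r\sum_{l=0}^{K-1}\frac{\binom lr}{(l+1)(l+2)},\qquad K=\Big\lceil\frac{\ln S}{250}\Big\rceil,
\end{equation}
where $h_r=\sum_{s=1}^r\frac1s$ and $\kappa=0.577\ldots$ is Euler's constant.
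\end{enumerate}
No constant in this paper has been optimized.

\section{Main results}\label{sec.main}

We begin with the upper bounds.

\begin{theorem}\label{thm.upper}
Let the chain be stationary and reversible with spectral gap $\gamma$. If $n\lesssim S^{2.99}$ and $\frac1\gamma\ll\frac{S^4}{n\ln^4S}$, then
\[
\bP\Big(|\bar H_\opt-\bar H|\le251\,\frac{S^2}{n\ln S}\Big)\to1,
\qquad
\bP\Big(|\bar H_\emp-\bar H|\le2\,\frac{S^2}{n}\Big)\to1.
\]
\end{theorem}

The hypotheses of \cite[Theorem 1]{HJLWWY} include $n\lesssim S^{2.99}$ and $\frac1\gamma\lesssim\frac{S^3}{n\ln n\ln^3S}$, so they imply ours. The proof also covers the estimators analyzed there; see the end of Section~\ref{sec.upper}.

The matching lower bound is \cite[Theorem 4]{HJLWWY}, without its assumption $\ln n\ll S/\ln^2S$.

\begin{theorem}\label{thm.lower}
If $n\ge\frac{S^2}{\ln S}$ and $\gamma^*\le1-20\sqrt{\frac{S\ln^3S}{n}}$, then
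\[
\liminf_{S\to\infty}\ \inf_{\hat H}\ \sup_{T\in\Mrev(S,\gamma^*)}\bP\Big(|\hat H-\bar H|\ge10^{-6}\frac{S^2}{n\ln S}\Big)\ge\frac12 .
\]
\end{theorem}

The two arguments together determine the sample complexity.

\begin{corollary}\label{cor.main}
Let $\frac{\ln^3S}{S^2}\lesssim\gamma^*\le1-20\frac{\ln^2S}{\sqrt S}$. The entropy rate can be estimated consistently, uniformly over $\Mrev(S,\gamma^*)$, if and only if $n\gg\frac{S^2}{\ln S}$.
\end{corollary}

This contains \cite[Corollary 2]{HJLWWY}, which assumes $\gamma^*\gg\frac{\ln^3S}{S}$. We do not revisit the two separate bounds on the bias of $\bar H_\emp$ in \cite[Theorems 2 and 3]{HJLWWY}, which play no part in the minimax result.

\section{Outline of the proof}\label{sec.proof}

The deductions in this section are complete given Lemmas~\ref{lem.reduction}--\ref{lem.tv}, which are proved in Appendix~\ref{app.main}.

\subsection{Proof of Theorem \ref{thm.upper}}\label{sec.upper}

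We need one property of the i.i.d.\ estimator.

\begin{definition}[Accuracy]
An estimator $\hat H$ is \emph{$(B,D)$-accurate} if, for every distribution $P$ on $S$ letters, every $1\le m\le n$ and every $t\ge1$, i.i.d.\ samples $Y_1,\ldots,Y_m$ from $P$ satisfy
\[
\bP\Big(m\,|\hat H(Y_1,\ldots,Y_m)-H(P)|>B+tD\sqrt m\Big)\le2e^{-t^2}.
\]
\end{definition}

The first lemma carries this property over to the chain. The next two verify it for our estimators.

\begin{lemma}\label{lem.reduction}
Let $\hat H$ be $(B,D)$-accurate, let the chain be stationary and reversible with spectral gap $\gamma>0$, and let $u>0$. With probability at least $1-\frac2S-\frac1{u^2}$,
\begin{equation}\label{eq.master}
|\bar H_{\mathsf{cond}}-\bar H|\le\frac{SB}{n}+D\sqrt{\frac{S\ln(nS^2)}{n}}+\frac{u\ln S}{\sqrt{n\gamma}}.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem.linear}
Let $A\ge1$, and suppose that for all $\lambda\ge0$ and all integers $r\ge0$,
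\begin{equation}\label{eq.gcond}
|\bE\,g(\Poi(\lambda))-\lambda\ln\lambda|\le b,\qquad|g(r+1)-g(r)|\le A+\ln(r+1).
\end{equation}
Then $\hat H_g$ is $(Sb,\,4(A+\ln n))$-accurate.
\end{lemma}

\begin{lemma}\label{lem.g}
Condition \eqref{eq.gcond} holds for $g_\emp$ with $b=A=1$, and for $g_\opt$ with $b=1/K$ and $A=2^K+2$.
\end{lemma}

By these lemmas, the first term of \eqref{eq.master} is at most $250\frac{S^2}{n\ln S}$ for $\bar H_\opt$ and equals $\frac{S^2}n$ for $\bar H_\emp$. Since $2^K\le2S^{0.003}$ and $n\lesssim S^{2.99}$, both estimators have $D\lesssim S^{0.003}$. The second term, divided by $\frac{S^2}{n\ln S}$, is therefore
\[
D\ln S\sqrt{\frac{n\ln(nS^2)}{S^3}}\lesssim S^{-0.002}\ln^{3/2}S\to0 .
\]
The assumption on $\gamma$ says that $\frac{\ln S}{\sqrt{n\gamma}}\ll\frac{S^2}{n\ln S}$, so the third term is negligible too if $u\to\infty$ slowly enough. This proves Theorem~\ref{thm.upper}. \qed

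\medskip
The analysis in \cite{HJLWWY} is carried out for i.i.d.\ estimators satisfying
$\bP(|\hat H-H(P)|\ge s+\frac{c_2S}{m\ln S})\le2\exp(-c_1s^2m^{0.999})$ for all $s>0$.
Any such estimator is $(\frac{c_2S}{\ln S},\,c_1^{-1/2}n^{0.0005})$-accurate. The computation above thus applies to it as well, with $c_2+1$ in place of $251$.

\subsection{Proof of Theorem \ref{thm.lower}}

We build two priors on chains whose entropy rates differ and whose paths have nearly the same law. They come from the following pair of random variables.

\begin{lemma}\label{lem.prior}
For every integer $L\ge1$ there are random variables $U_+,U_-$ in $[0,(2L+1)^2]$ with
\[
\bE U_\pm=1,\qquad\bE U_+^r=\bE U_-^r\quad(1\le r\le L),\qquad\bE[U_+\ln U_+]-\bE[U_-\ln U_-]\ge\tfrac1{31}.
\]
\end{lemma}

From now on $S$ is large. Set
\[
k=S-1,\qquad L=\lceil5\ln S\rceil,\qquad M=(2L+1)^2,\qquad q=\sqrt{\frac{\ln S}{32nM}},\qquad p=kq .
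\]
Since $M=(100+o(1))\ln^2S$ and $n\ge S^2/\ln S$,
\begin{equation}\label{eq.params}
p^2=\frac{1+o(1)}{3200}\cdot\frac{S^2}{n\ln S}\le\frac14,\qquad
\rho:=10qM\sqrt k\le20\sqrt{\frac{S\ln^3S}{n}}\to0 .
\end{equation}

\begin{definition}[Prior construction]
Take the states $0,1,\ldots,k$, with standard basis $e_0,\ldots,e_k$, and let $\pi=(1-p,q,\ldots,q)^\top$. For a symmetric matrix $W\in[0,M]^{k\times k}$, put $Z_{ij}=W_{ij}-1$ and
\begin{equation}\label{eq.Q}
Q=\pi\pi^\top+q^2\sum_{i,j=1}^kZ_{ij}(e_i-e_0)(e_j-e_0)^\top,\qquad T(W)_{xy}=\frac{Q_{xy}}{\pi_x}.
\end{equation}
Call $W$ \emph{good} if the spectral norm of $Z$ and its row sums $z_i=\sum_jZ_{ij}$ satisfy
\[
\|Z\|\le5M\sqrt k,\qquad\max_i|z_i|\le k^{3/4}.
\]
Let $W^\pm$ be the symmetric matrix whose entries on and above the diagonal are i.i.d.\ copies of $U_\pm$.
\end{definition}

The matrix $Q$ will be the joint law of $(X_0,X_1)$. Whatever $W$ is, $Q$ is symmetric and has row sums $\pi$. The construction has three properties.

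\paragraph{(a) The priors concentrate on good matrices.}
\begin{lemma}\label{lem.good}
Let $W$ be symmetric, with independent entries $W_{ij}\in[0,M]$, $i\le j$, of mean one. With probability $1-o(S^{-2})$, uniformly in the laws of the entries, $W$ is good and remains good when any one pair $W_{ij}=W_{ji}$ is reset to any value in $[0,M]$.
\end{lemma}

\paragraph{(b) Good matrices give admissible chains with a simple entropy rate.}
Let $\phi(w)=w\ln w-w+1$, and note that $0\le\phi(w)\le(w-1)^2$ for $w\ge0$.
\begin{lemma}\label{lem.chain}
If $W$ is good, then $T(W)\in\Mrev(S,1-\rho)$, its unique stationary distribution is $\pi$, and
\[
\Big|\bar H(T(W))-H(\pi)+\frac{p^2}{k^2}\sum_{i,j=1}^k\phi(W_{ij})\Big|\le\frac{4p^2}{\sqrt k}.
\]
\end{lemma}

\paragraph{(c) The paths are indistinguishable.}
Let $P_W$ be the law of the stationary path $X_0,\ldots,X_n$ under $T(W)$ if $W$ is good, and any fixed law otherwise. Let $F_\pm=\bE P_{W^\pm}$.
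\begin{lemma}\label{lem.tv}
The total variation distance $\TV(F_+,F_-)$ tends to zero.
\end{lemma}

To conclude, let $\zeta_\pm=H(\pi)-p^2\,\bE[U_\pm\ln U_\pm]$, so that $\zeta_--\zeta_+\ge p^2/31$. The average $k^{-2}\sum_{i,j}\phi(W^\pm_{ij})$ has mean $\bE[U_\pm\ln U_\pm]$ and variance at most $2M^4/k^2\to0$. By (a), (b), \eqref{eq.params} and Chebyshev's inequality, with probability $1-o(1)$ the matrix $W^\pm$ is good and
\[
T(W^\pm)\in\Mrev(S,\gamma^*),\qquad|\bar H(T(W^\pm))-\zeta_\pm|\le p^2/200 .
\]
Suppose an estimator has $\bP(|\hat H-\bar H|\ge p^2/100)\le\delta$ throughout $\Mrev(S,\gamma^*)$. Guess the sign of the prior according to which of $\zeta_\pm$ is nearer to $\hat H$. Since $\frac1{100}+\frac1{200}<\frac1{62}$, this test errs with probability at most $\delta+o(1)$ under each of $F_\pm$. The two error probabilities of any test sum to at least $1-\TV(F_+,F_-)$, so (c) gives $\delta\ge\frac12-o(1)$. Finally, $p^2/100\ge10^{-6}\frac{S^2}{n\ln S}$ by \eqref{eq.params}. This proves Theorem~\ref{thm.lower}. \qed

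\subsection{Proof of Corollary \ref{cor.main}}

Let $n\gg S^2/\ln S$ and apply \eqref{eq.master} to $\bar H_\opt$. The first term tends to zero. So does the second, because $D\lesssim S^{0.003}+\ln n$ and eventually $S\le n^{0.6}$. So does the third for a slowly growing $u$, because $n\gamma(T)\ge n\gamma^*\gg\ln^2S$.

Otherwise, there is a constant $C\ge1$ such that $n\le n':=\lceil CS^2/\ln S\rceil$ along a subsequence. Theorem~\ref{thm.lower} applies to paths of length $n'$ and gives an error bounded away from zero. An estimator that reads only the first $n$ steps is subject to the same bound. \qed

\appendix

\section{Auxiliary lemmas}\label{app.aux}

\begin{lemma}[Bounded differences \cite{McD89}]\label{lem.mcd}
Let $G$ be a function of finitely many independent variables, and suppose that changing the $s$th variable changes $G$ by at most $c_s$. Then $\bP(|G-\bE G|>x)\le2\exp(-2x^2/\sum_sc_s^2)$ for all $x>0$.
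\end{lemma}

\begin{lemma}[{\cite[Lemmas 5.2 and 5.4]{Ver12}}]\label{lem.net}
There is a set $\mathcal N$ of at most $9^k$ unit vectors in $\mathbb R^k$ such that $\|Z\|\le2\max_{v\in\mathcal N}|v^\top Zv|$ for every symmetric $k\times k$ matrix $Z$.
\end{lemma}

\section{Proofs of main lemmas}\label{app.main}

\subsection{Proof of Lemma \ref{lem.reduction}}

Generate the chain from independent variables $X_0\sim\pi$ and $Y_{i,m}\sim T_i$, letting it move to $Y_{i,m}$ after its $m$th visit to $i$. Then $\mathbf X^{(i)}=(Y_{i,1},\ldots,Y_{i,n_i})$. Put $f(i)=H(T_i)$ and $t=\sqrt{\ln(nS^2)}\ge1$. By a union bound, with probability at least $1-2/S$,
\[
m\,|\hat H(Y_{i,1},\ldots,Y_{i,m})-f(i)|\le B+tD\sqrt m\qquad\text{for all $i$ and all }1\le m\le n .
\]
On this event take $m=n_i$ and sum over the visited states. Since $\sum_i\sqrt{n_i}\le\sqrt{Sn}$,
\[
\Big|\bar H_{\mathsf{cond}}-\frac1n\sum_{s=0}^{n-1}f(X_s)\Big|\le\frac{SB}n+tD\sqrt{\frac Sn}.
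\]
The time average has mean $\bar H$. Let $c_j$, $j\ge2$, be the coefficients of $f-\bar H$ in an orthonormal eigenbasis of $T$. As $0\le f\le\ln S$, we have $\sum_jc_j^2=\operatorname{Var}_\pi f\le\frac14\ln^2S$, and so
\[
\operatorname{Var}\sum_{s=0}^{n-1}f(X_s)=\sum_{j\ge2}c_j^2\sum_{s,s'=0}^{n-1}\lambda_j^{|s-s'|}
=\sum_{j\ge2}c_j^2\sum_{m=1}^n\Big(2\,\frac{1-\lambda_j^m}{1-\lambda_j}-1\Big)\le\frac{n\ln^2S}{\gamma}.
\]
Chebyshev's inequality gives the last term of \eqref{eq.master}. \qed

\subsection{Proof of Lemma \ref{lem.linear}}

Take an infinite i.i.d.\ sequence from $P=(p_j)$, and let $G_s$ be the value of $\sum_jg(N_j)$ on its first $s$ terms. Then
\[
m\,(H(P)-\hat H_g)=G_m-\mu,\qquad\text{where }\mu=\sum_jmp_j\ln(mp_j).
\]
Adding an $s$th sample changes $G$ by at most $A+\ln s$. Put $d=A+\ln n$. Replacing one sample changes $G_m$ by at most $2d$, so Lemma~\ref{lem.mcd} gives $|G_m-\bE G_m|\le2td\sqrt m$ with probability at least $1-2e^{-2t^2}$.

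Let $\nu\sim\Poi(m)$ be independent of the samples. The counts among the first $\nu$ samples are $\Poi(mp_j)$, so $|\bE G_\nu-\mu|\le Sb$. Since $\ln\max(\nu,m)\le\ln m+|\nu-m|/m$,
\[
\bE|G_\nu-G_m|\le\bE\Big[|\nu-m|\Big(d+\frac{|\nu-m|}m\Big)\Big]\le d\sqrt m+1\le2td\sqrt m .
\]
Adding the three bounds gives $|G_m-\mu|\le Sb+4td\sqrt m$. \qed

\subsection{Proof of Lemma \ref{lem.g}}

Let $N\sim\Poi(\lambda)$. By continuity we may assume $\lambda>0$. We use the identities $\bE[Nf(N)]=\lambda\,\bE f(N+1)$ and $\frac{d}{d\lambda}\bE f(N)=\bE[f(N+1)-f(N)]$.

The increments of $g_\emp$ lie in $[0,1+\ln(r+1)]$, and two uses of Jensen's inequality give
\begin{equation}\label{eq.jensen}
\lambda\ln\lambda\le\bE[N\ln N]=\lambda\,\bE\ln(N+1)\le\lambda\ln(\lambda+1)\le\lambda\ln\lambda+1 .
\end{equation}

For $g_\opt$, the sequence $rh_r$ has first difference $h_r+1$ and second difference $\frac1{r+1}$. The first difference of $(-1)^r\binom lr$ has absolute value $\binom{l+1}{r+1}\le2^K$ for $l<K$. The weights $\frac1{(l+1)(l+2)}$, $l\ge0$, sum to one, and $h_r\le1+\ln(r+1)$. This gives the bound on the increments.

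To bound the bias, let $a_l=\bE[(-1)^N\binom lN]$. For $0\le t<1$, the identity $\sum_l\binom lrt^l=t^r/(1-t)^{r+1}$ and a Gaussian integral give
\[
\sum_{l\ge0}a_lt^l=\frac1{1-t}\,\bE\Big(\frac{-t}{1-t}\Big)^N=\frac{e^{-\lambda/(1-t)}}{1-t}
=\frac1\pi\iint_{\mathbb R^2}e^{-(1-t)(x^2+y^2)}\cos(2\sqrt\lambda\,x)\,dx\,dy .
\]
All sums and integrals converge absolutely. Comparing coefficients of $t^l$,
\[
|a_l|\le\frac1\pi\iint_{\mathbb R^2}\frac{(x^2+y^2)^l}{l!}\,e^{-(x^2+y^2)}\,dx\,dy=1 .
\]
(This bound is classical: $e^\lambda a_l$ is the $l$th Laguerre polynomial at $\lambda$.) Multiplying the generating function by $1-t$ and integrating over $[0,1]$ gives
\[
J(\lambda):=\sum_{l\ge0}\frac{a_l}{(l+1)(l+2)}=\int_0^1e^{-\lambda/(1-t)}\,dt=\int_1^\infty\frac{e^{-\lambda s}}{s^2}\,ds .
\]
Now $J''(\lambda)=e^{-\lambda}/\lambda$, while $\bE[Nh_N]$ has second derivative $\bE\frac1{N+1}=(1-e^{-\lambda})/\lambda$. Hence $\bE[Nh_N]+J(\lambda)-\lambda\ln\lambda$ is affine in $\lambda$. Its limit at $0$ is $1$. Its slope is $\kappa$, because \eqref{eq.jensen} gives $\bE[Nh_N]/\lambda=\bE h_{N+1}=\ln\lambda+\kappa+o(1)$ as $\lambda\to\infty$. Thus
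\[
\lambda\ln\lambda=\bE[N(h_N-\kappa)]-1+J(\lambda),
\]
which is a form of Grassberger's identity \cite[Eq.~(21)]{Gra03}. Comparing with \eqref{eq.g},
\[
|\bE g_\opt(N)-\lambda\ln\lambda|=\Big|\sum_{l\ge K}\frac{a_l}{(l+1)(l+2)}\Big|\le\frac1{K+1}.
\]
This is the required bound on the bias. \qed

\subsection{Proof of Lemma \ref{lem.prior}}

Let $b_m=1-|m|/L$ for $|m|<L$, so that $\sum_mb_m=L$. The Fej\'er kernel
\[
\Phi(\theta)=\sum_{|m|<L}b_me^{\ii m\theta}=\frac1L\Big|\sum_{m=0}^{L-1}e^{\ii m\theta}\Big|^2
\]
is nonnegative and has average one on the circle. The function
\begin{equation}\label{eq.fejer}
\Phi(\theta)\cos(2L\theta)=\sum_{|m|<L}b_m\cos((2L+m)\theta)
\end{equation}
has all its frequencies strictly between $L$ and $3L$. So $\Phi(\theta)(1\mp\cos2L\theta)$ are probability densities with respect to the uniform law on the circle, and they give the same mean to every trigonometric polynomial of degree at most $L$. Let $\theta_\pm$ have these densities, and put
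\[
V(\theta)=|L+1-Le^{\ii\theta}|^2\in[1,(2L+1)^2],
\]
a trigonometric polynomial of degree one. Given $\theta_\pm$, let $U_\pm$ equal $V(\theta_\pm)$ with probability $1/V(\theta_\pm)$, and $0$ otherwise.

For $r\ge1$ we have $\bE U_\pm^r=\bE V(\theta_\pm)^{r-1}$, which proves the claims about moments. Likewise $\bE[U_\pm\ln U_\pm]=\bE\ln V(\theta_\pm)$. With $\alpha=\frac L{L+1}$,
\[
\ln V(\theta)=2\ln(L+1)-2\sum_{s\ge1}\frac{\alpha^s}s\cos(s\theta).
\]
By \eqref{eq.fejer} and $\alpha^L\ge1/e$,
\[
\bE\ln V(\theta_+)-\bE\ln V(\theta_-)=2\sum_{|m|<L}b_m\frac{\alpha^{2L+m}}{2L+m}\ge2L\cdot\frac{e^{-3}}{3L}>\frac1{31},
\]
as claimed. \qed

\subsection{Proof of Lemma \ref{lem.good}}

For a unit vector $v$, the form $v^\top Zv$ is a sum of independent centered terms indexed by $i\le j$. The squared lengths of their ranges add up to at most $M^2(\sum_iv_i^4+4\sum_{i<j}v_i^2v_j^2)\le2M^2$. Lemmas~\ref{lem.mcd} and~\ref{lem.net} therefore give the first bound below, and Lemma~\ref{lem.mcd} applied to each row gives the second:
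\[
\bP(\|Z\|>4M\sqrt k)\le2\cdot9^ke^{-4k},\qquad
\bP\big(\max_i|z_i|>\tfrac12k^{3/4}\big)\le2k\,e^{-\sqrt k/(2M^2)}.
\]
Both are $o(S^{-2})$, since $M=O(\ln^2S)$. Resetting one pair changes $\|Z\|$ and each $z_i$ by at most $M$, and $M\le\frac12k^{3/4}$ for large $S$. \qed

\subsection{Proof of Lemma \ref{lem.chain}}

Let $\omega_{xy}=Q_{xy}/(\pi_x\pi_y)$. By \eqref{eq.Q}, for $i,j\ge1$,
\[
\omega_{ij}=W_{ij},\qquad\omega_{i0}=\omega_{0i}=1-\frac{qz_i}{\pi_0},\qquad\omega_{00}=1+\frac{q^2}{\pi_0^2}\sum_iz_i .
\]
Since $p\le\frac12\le\pi_0$, the entries of $\omega$ in row and column $0$ are within $2pk^{-1/4}\le1$ of one. Hence $Q\ge0$, and $T(W)$ is a transition matrix reversible with respect to $\pi$. Its entropy rate is
\[
\bar H=H(\pi)-\sum_{x,y}Q_{xy}\ln\omega_{xy}=H(\pi)-\sum_{x,y}\pi_x\pi_y\,\phi(\omega_{xy}).
\]
The terms with $x,y\ge1$ sum to $\frac{p^2}{k^2}\sum_{i,j}\phi(W_{ij})$. The others sum to at most $(2pk^{-1/4})^2$, because $0\le\phi(w)\le(w-1)^2$.

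For the gap, let $\langle f,\one\rangle_\pi=0$ and put $v_i=f_i-f_0$ for $1\le i\le k$. Then $q\|v\|_2^2\le2q\sum_{i\ge1}f_i^2+2pf_0^2\le2\|f\|_\pi^2$, so
\begin{equation}\label{eq.gap}
|\langle f,T(W)f\rangle_\pi|=|f^\top Qf|=q^2|v^\top Zv|\le2q\|Z\|\,\|f\|_\pi^2\le\rho\|f\|_\pi^2 .
\end{equation}
Thus $\gamma^*(T(W))\ge1-\rho>0$, which also makes the stationary distribution unique. \qed

\subsection{Proof of Lemma \ref{lem.tv}}

Pass from $W^+$ to $W^-$ by changing the law of one pair $W_{ij}=W_{ji}$ at a time. There are fewer than $S^2$ steps, so it suffices to show that each moves the law of the path by $o(S^{-2})$ in total variation, uniformly over the steps.

Fix a step and condition on all the other entries. By Lemma~\ref{lem.good}, at a cost of $o(S^{-2})$ we may assume that the matrix is good for every value $w\in[0,M]$ of the remaining pair. By \eqref{eq.Q}, the transition matrix is $T+w\Delta$, where $T$ is the transition matrix at $w=0$, the matrix $(\pi_x\Delta_{xy})$ is symmetric, and $\sum_{x,y}\pi_x|\Delta_{xy}|\le8q^2$. A path $\mathbf x=(x_0,\ldots,x_n)$ has probability
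\[
P_w(\mathbf x)=\pi_{x_0}\prod_{t=1}^n(T+w\Delta)_{x_{t-1}x_t}=\sum_{r=0}^nc_r(\mathbf x)\,w^r .
\]
The difference $|\bE U_+^r-\bE U_-^r|$ is zero for $r\le L$ and at most $M^r$ for $r>L$. In both cases it is at most $2^{-L}(2M)^r$. Put $R_{xy}=2M|\Delta_{xy}|$. Expanding the product and using $T\ge0$,
\begin{equation}\label{eq.swap}
\sum_{\mathbf x}|\bE P_{U_+}(\mathbf x)-\bE P_{U_-}(\mathbf x)|
\le2^{-L}\sum_{\mathbf x}\sum_r|c_r(\mathbf x)|(2M)^r
\le2^{-L}\langle\one,(T+R)^n\one\rangle_\pi .
\end{equation}

It remains to bound the norm of $T+R$, which is self-adjoint for $\langle\cdot,\cdot\rangle_\pi$. We have
\[
\sum_{x,y}\pi_xR_{xy}\le\beta:=16Mq^2=\frac{\ln S}{2n}.
\]
Write any $f$ as $a\one+f_\perp$ with $\langle f_\perp,\one\rangle_\pi=0$. Every state has mass at least $q$, so $\|f\|_\infty^2\le2a^2+2\|f_\perp\|_\pi^2/q$. Together with \eqref{eq.gap}, this gives
\begin{align*}
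|\langle f,(T+R)f\rangle_\pi|
&\le a^2+\rho\|f_\perp\|_\pi^2+\beta\|f\|_\infty^2\\
&\le(1+2\beta)a^2+(\rho+32Mq)\|f_\perp\|_\pi^2
\;\le\;(1+2\beta)\|f\|_\pi^2,
\end{align*}
because $\rho+32Mq\to0$ by \eqref{eq.params}. The right side of \eqref{eq.swap} is therefore at most
\[
2^{-L}(1+2\beta)^n\le2^{-L}S\le S^{1-5\ln2}=o(S^{-2}),
\]
which completes the proof. \qed

\end{document}
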